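\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\title{One Singular Function Suffices: Regularity and Singularity Enriched Neural Networks for Poisson Problems in Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singularity enriched neural solvers rely on explicit corner and edge expansions. These exist for few geometries, and in three dimensions they have infinitely many unknown coefficients. We prove that, for the Dirichlet problem, a single function can take their place. Let $s$ solve the Poisson problem with a fixed nonnegative bump as its source, and let $Du=s\nabla(u/s)$. On every bounded Lipschitz domain in every dimension, $Du$ satisfies the Calder\'on--Zygmund estimate for all $2\le p<\infty$, and it is H\"older continuous up to the boundary if $\Delta u$ is bounded. On every planar Lipschitz domain, and on Lipschitz polytopes, their curved images and $C^1$ domains in every dimension, $u\in H^1_0$ satisfies $\Delta u\in L^2$ if and only if $Du\in H^1_0$. The corresponding estimates for $\nabla u$ fail already on an L-shaped domain. The proofs use a monotonicity formula in place of asymptotic expansions. On the second class of domains, the product of $s$ and one neural network gives a convergent physics informed method with exact boundary conditions, and a network with $N$ parameters attains the energy error $O(N^{-1/d+\epsilon})$ for every source in $L^2$.
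\end{abstract}

\noindent\textbf{AMS subject classifications.} 35B65, 35J25, 65N12

\section{Introduction}

Solutions of elliptic partial differential equations (PDEs) lose regularity at corners, edges and other irregular boundary points. This slows down finite element methods. It also affects solvers based on deep neural networks (DNNs), such as physics informed neural networks (PINNs) \cite{Raissi} and the deep Ritz method \cite{EYu}. A classical remedy is to put the singular functions of the domain into the ansatz.

Hu, Jin and Zhou \cite{HJZ} developed this idea into the singularity enriched PINN (SEPINN). On a polygon they add finitely many corner functions to a DNN. On a prism the edge singularities span an infinite dimensional space, and their variant SEPINN-N multiplies a corner function by a second DNN. Their error bound is two-dimensional, holds in the $L^2$ norm, and assumes that the regular part lies in $H^3$. They ask how to treat conical points, curved edges and higher dimensions, where the singular functions are hard to identify. They also ask how to impose the boundary condition exactly, so that stronger estimates become possible.

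In this work we answer both questions for the Dirichlet problem. The answer rests on a regularity theorem suggested by the product ansatz of SEPINN-N: after division by one fixed solution, all solutions satisfy estimates of the kind usually reserved for convex domains.

\subsection{Problem setting}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and consider
\begin{equation}\label{problem}
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
We write $u=\G f$, where $\G$ is the Green operator. Fix any nonzero $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge0$, and define
\begin{equation}\label{def}
s=\G\zeta,\qquad \Phi=u/s,\qquad Du=s\nabla\Phi=\nabla u-\frac us\nabla s .
\end{equation}
The function $s$ is positive in $\Omega$, harmonic near $\partial\Omega$, and independent of $f$. It is the only singular function that we use. The related literature falls into four groups.

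\begin{itemize}
\item[(i)] \emph{Singular expansions.} On polygons and polyhedra, $u$ is an $H^2$ function plus vertex and edge terms \cite{Grisvard,Dauge,MR}. The vertex terms require spherical eigenfunctions, and along curved edges the exponents vary and cross \cite{CD}. For polytopes in any dimension, regularity is known in spaces weighted by the distance to the singular set \cite{BMNZ}. Such weights damp the singularities but do not extract them.
\item[(ii)] \emph{Convex and Lipschitz domains.} On convex domains, $\nabla u$ is bounded for bounded $f$, the $W^{1,p}$ estimate holds for $1<p<\infty$, and the $W^{2,p}$ estimate holds for $1<p\le2$; see \cite{Grisvard,Fromm}. On Lipschitz domains, Jerison and Kenig \cite{JK95} showed that the $W^{1,p}$ estimate can fail for any $p>3$ ($p>4$ if $d=2$). They also found a $C^1$ domain and a smooth $f$ with $\nabla^2u\notin L^1$.
\item[(iii)] \emph{Quotients.} On Lipschitz domains, the boundary Harnack principle makes quotients of harmonic functions H\"older continuous with a small exponent \cite{JK82}. Higher regularity is known for smoother boundaries \cite{DSS,TTV}. Numerical methods that factor out a smooth function vanishing on $\partial\Omega$ \cite{HRW,DL} are analyzed on smooth domains. For PINNs with distance-like factors see \cite{SS,TFZZ}, and see \cite{HN} for a combination with corner functions.
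\item[(iv)] \emph{Adapted functions.} For rough coefficients on smooth convex domains, Owhadi and Zhang \cite{OZ} recover second derivatives in harmonic coordinates, under a stability condition which is of Cordes type if $d\ge3$. This is the closest result in spirit. Spectral enrichment \cite{BL} applies very generally, but its local functions depend on the mesh and their number grows with the accuracy.
\end{itemize}

\subsection{Our contributions}
We prove the following results.
\begin{itemize}
\item[(i)] On every Lipschitz domain, $Du$ satisfies the $L^p$ estimate for all $2\le p<\infty$ and a global H\"older estimate (Theorem \ref{thm:first}). Thus the blow-up of $\nabla u=\Phi\nabla s+Du$ lies entirely in the first term.
\item[(ii)] On every Lipschitz domain, $\|Du\|_{W^{1,p}}\le C\|f\|_{L^p}$ for an explicit range of $p$. The range includes $p=2$ if $d=2$, or if the boundary is piecewise flat in the weak sense of Definition \ref{def:flat}. In these cases we obtain the domain of the Dirichlet Laplacian (Theorem \ref{thm:second}):
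\[
\{u\in H^1_0(\Omega):\Delta u\in L^2(\Omega)\}=\{u\in H^1_0(\Omega):Du\in H_0^1(\Omega)^d\}.
\]
\item[(iii)] In the same cases, SEPINN with the ansatz $s\Phi_\theta$ needs no boundary penalty and converges for every $f\in L^2(\Omega)$, in a norm stronger than $H^1$. Its energy version converges at the rate $N^{-1/d+\epsilon}$ (Theorem \ref{thm:nn}).
\end{itemize}
We are not aware of an earlier version of (i) or (ii), even for general Lipschitz polyhedra in $\R^3$. The main idea is the following. At each boundary point and each scale, choose $\gamma$ so that the positive and negative parts of $u-\gamma s$ have equal size. The monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF} then forces $u-\gamma s$ to be smaller than linear, however strong the singularity of $s$ is.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:rep} proves the regularity theorems, and Section \ref{sec:error} applies them to SEPINN. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} lists what remains open. The results quoted from potential theory are stated in the appendix.

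\section{Preliminaries}\label{sec:prelim}

\subsection{Domains and local solutions}
There are $M,r_*>0$ such that, in suitable Cartesian coordinates centered at any $\xi\in\partial\Omega$,
\[
\Omega\cap B_{r_*}=\{x_d>\psi(x')\}\cap B_{r_*},\qquad \psi:\R^{d-1}\to\R\ \text{ is $M$-Lipschitz}.
\]
Let $\delta(x)=\dist(x,\partial\Omega)$, and decrease $r_*$ so that $\zeta=0$ on $\{\delta<r_*\}$. Throughout, $\alpha\in(0,\frac12)$ is the fraction of the unit sphere occupied by the exterior cone $\{x_d<-M|x'|\}$. Constants $C$ may depend on $\Omega$, $\zeta$ and the exponents, but not on the data, the point or the scale. Functions on $\Omega$ are extended by zero. The constants $r_0,c_0,\alpha_0,b$ are those of Lemma \ref{lem:pot}.

\begin{definition}\label{def:flat}
The Lipschitz domain $\Omega$ is \emph{piecewise flat} if there is a closed, possibly empty, set $\Sigma\subset\partial\Omega$ with the following properties, where $d_\Sigma=\dist(\cdot,\Sigma)\in[0,\infty]$.
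\begin{itemize}
\item[(a)] For $0<t\le r$, the part of $\Sigma$ in any ball of radius $r$ can be covered by $C(r/t)^{d-2}$ balls of radius $t$.
\item[(b)] For each $\kappa>0$ there is $c_\kappa>0$ such that, for all $\xi\in\partial\Omega$ and $0<t\le c_\kappa\min(d_\Sigma(\xi),1)$, some unit vector $\nu$ satisfies
\[
B_t(\xi)\cap\{(x-\xi)\cdot\nu>\kappa t\}\subset B_t(\xi)\cap\Omega\subset\{(x-\xi)\cdot\nu>-\kappa t\}.
\]
\end{itemize}
\end{definition}

Every $C^1$ domain qualifies, with $\Sigma=\emptyset$. So does every Lipschitz polytope, with $\Sigma$ the $(d-2)$-skeleton of its boundary, and every finite circular cone, with $\Sigma$ its apex and rim. The class is preserved by $C^1$ diffeomorphisms of $\R^d$, so curved edges with varying angles are included.

For $\xi\in\partial\Omega$ and $0<r\le r_0$, let $\Hc(\xi,r)$ be the space of bounded continuous $v\in H^1(B_r(\xi))$ that are harmonic in $\Omega\cap B_r(\xi)$ and vanish outside $\Omega$. Then $s\in\Hc(\xi,r)$. If $v\in\Hc(\xi,r)$, its positive and negative parts $v^\pm$ are subharmonic in the whole ball. We write
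\[
\|v\|_{\xi,t}=\sup_{B_t(\xi)}|v|,\qquad e(v;\xi,t)=\inf_{\gamma\in\R}\|v-\gamma s\|_{\xi,t}.
\]

\subsection{Deep neural networks}
Let $\mathcal N(L,N,B)$ be the set of feedforward $\tanh$ networks $\Phi_\theta:\R^d\to\R$ with depth at most $L$, width at most $N$, and at most $N$ nonzero parameters, each bounded by $B$ in modulus. Its parameter set is a finite union of compact sets. We use the following case of \cite[Proposition 4.8]{GR}.

\begin{lemma}\label{lem:tanh}
Let $K\subset\R^d$ be an open cube and $k\ge4$ an integer. There are $L,C,q$ such that, for all sufficiently small $\varepsilon>0$, every function in the unit ball of $W^{k,\infty}(K)$ is within $\varepsilon$ in $W^{2,\infty}(K)$ of an element of $\mathcal N(L,C\varepsilon^{-d/(k-3)},C\varepsilon^{-q})$.
\end{lemma}

\section{Singular function representation}\label{sec:rep}

\subsection{Main estimates}
In the representation $u=s\Phi$, the factor $\Phi$ plays the role of all stress intensity factors and edge flux intensity functions at once. The next two theorems give its regularity.

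\begin{theorem}\label{thm:first}
Let $\Omega\subset\R^d$ be any bounded connected Lipschitz domain.
\begin{itemize}
\item[\rm(i)] If $2\le p<\infty$, $F\in L^p(\Omega)^d$, and $u\in H^1_0(\Omega)$ solves $-\Delta u=\nabla\cdot F$, then $\|Du\|_{L^p(\Omega)}\le C\|F\|_{L^p(\Omega)}$.
\item[\rm(ii)] If $f\in L^\infty(\Omega)$ and $u=\G f$, then $Du$ extends continuously by zero to $\partial\Omega$, and $\|Du\|_{C^{\alpha}(\overline\Omega)}\le C\|f\|_{L^\infty(\Omega)}$.
\end{itemize}
\end{theorem}

For second derivatives, define $p_*$ by the first applicable line of
\begin{equation}\label{pstar}
p_*=\begin{cases}2/(1-\alpha),&\Omega\text{ is piecewise flat},\\ 2+\alpha,&d=2,\\ 1/(1-\alpha),&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:second}
Let $1<p<p_*$, $f\in L^p(\Omega)$ and $u=\G f=s\Phi$. Then $Du\in W^{1,p}_0(\Omega)^d$ and
\begin{equation}\label{second}
\|\delta^{-1}Du\|_{L^p(\Omega)}+\|\nabla Du\|_{L^p(\Omega)}+\|s\nabla^2\Phi\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)} .
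\end{equation}
In particular, let $d=2$ or let $\Omega$ be piecewise flat. Then $v\in H^1_0(\Omega)$ satisfies $\Delta v\in L^2(\Omega)$ if and only if $Dv\in H^1_0(\Omega)^d$, and for such $v$,
\begin{equation}\label{equiv}
C^{-1}\|\Delta v\|_{L^2(\Omega)}\le\|v\|_X:=\|v\|_{H^1(\Omega)}+\|Dv\|_{H^1(\Omega)}\le C\|\Delta v\|_{L^2(\Omega)} .
\end{equation}
\end{theorem}

We first treat local harmonic functions, and then sum over scales.

\subsection{Superlinear approximation by the singular function}
The next lemma is the core of the paper. It is known that a third phase improves the exponent in the monotonicity formula \cite{CTV}. Here the exterior of $\Omega$ takes that role.

\begin{lemma}\label{lem:key}
Let $0<t\le r\le r_0$ and $v\in\Hc(\xi,r)$. Then
\begin{align}
e(v;\xi,t)&\le C(t/r)^{1+\alpha}\|v\|_{\xi,r},\label{key}\\
|Dv(x)|&\le Cr^{-1}(\delta(x)/r)^\alpha\|v\|_{\xi,r},\qquad x\in\Omega\cap B_{r/4}(\xi).\label{point}
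\end{align}
\end{lemma}

\begin{proof}
Let $\xi=0$ and $\|v\|_{0,r}=1$. If $2t>c_0r$, then $\gamma=0$ gives \eqref{key}. So let $2t\le c_0r$. By Lemma \ref{lem:pot}(iv), $|v|\le\gamma_*s$ on $B_{2t}$ with $\gamma_*=C/\|s\|_{0,r}$. The continuous function
\[
\gamma\mapsto\|(v-\gamma s)^+\|_{L^2(B_{2t})}-\|(v-\gamma s)^-\|_{L^2(B_{2t})}
\]
is therefore nonnegative at $-\gamma_*$ and nonpositive at $\gamma_*$. Choose a zero $\gamma\in[-\gamma_*,\gamma_*]$, and set $w=v-\gamma s$. Then $\|w\|_{0,r}\le C$, and
\[
a:=t^{-d}\|w^+\|^2_{L^2(B_{2t})}=t^{-d}\|w^-\|^2_{L^2(B_{2t})}.
\]
Let $I_\pm(\rho)=\int_{B_\rho}|\nabla w^\pm|^2|x|^{2-d}\,dx$, and let $m_\pm(\rho)$ be the fraction of $\partial B_\rho$ on which $w^\pm>0$. These two sets are disjoint and avoid the exterior cone, so $m_++m_-\le1-\alpha$. By Lemma \ref{lem:acf}, for a.e.\ $\rho<r$,
\[
\rho\,(I_+I_-)'\ge4(2-m_+-m_-)\,I_+I_-\ge4(1+\alpha)\,I_+I_- ,
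\]
and $I_\pm(r/2)\le C$. Integrating from $2t$ to $r/2$ gives $I_+(2t)I_-(2t)\le C(t/r)^{4+4\alpha}$.

Both $w^+$ and $w^-$ vanish on a fixed fraction of $B_{2t}$. Hence the Poincar\'e inequality gives
\[
a\le Ct^{2-d}\|\nabla w^\pm\|_{L^2(B_{2t})}^2\le CI_\pm(2t)
\]
for both signs. Multiplying the two bounds, we find $a\le C(t/r)^{2+2\alpha}$. Since $w^\pm$ are subharmonic, $\|w\|_{0,t}\le Ca^{1/2}$. This proves \eqref{key}.

Now let $x\in\Omega\cap B_{r/4}$, and let $\xi_x$ be a nearest boundary point. Then
\[
B_{\delta(x)}(x)\subset B_{2\delta(x)}(\xi_x)\subset B_{r/2}(\xi_x)\subset B_r.
\]
Since $Ds=0$, we have $Dv=D(v-\gamma s)$ for every $\gamma$. The interior gradient estimate and $|\nabla s|\le Cs/\delta$ therefore give
\begin{equation}\label{De}
|Dv(x)|\le C\delta(x)^{-1}e(v;\xi_x,2\delta(x)).
\end{equation}
Applying \eqref{key} in $B_{r/2}(\xi_x)$ yields \eqref{point}.
\end{proof}

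\subsection{Weighted bounds for local solutions}
Second derivatives require more decay than \eqref{point} provides, but only on average over the boundary.

\begin{lemma}\label{lem:mean}
Let $1<p<p_*$. There are $\eta>0$ and $\vartheta\in(0,\frac14]$ such that, for all $\xi\in\partial\Omega$, $r\le r_0$ and $v\in\Hc(\xi,r)$,
\begin{equation}\label{mean}
\|\delta^{-1-\eta}Dv\|_{L^p(\Omega\cap B_{\vartheta r}(\xi))}\le Cr^{d/p-2-\eta}\|v\|_{\xi,r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|v\|_{\xi,r}=1$. We treat the three cases of \eqref{pstar} separately.

\emph{General Lipschitz domains.} Choose $\eta>0$ with $(1+\eta-\alpha)p<1$. Then \eqref{mean}, with $\vartheta=\frac14$, follows from \eqref{point} and Lemma \ref{lem:pot}(i).

\emph{Piecewise flat domains.} We claim that there are $\lambda,c_1\in(0,\frac14)$ such that
\begin{equation}\label{flat}
e(w;y,\lambda t)\le\lambda^{7/4}\|w\|_{y,t}\quad\text{if } y\in\partial\Omega,\ \ 0<t\le c_1\min(d_\Sigma(y),r_0),\ \ w\in\Hc(y,t).
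\end{equation}
Suppose that, for some $\lambda$, no $c_1$ works. Then there are counterexamples $(y_n,t_n,w_n)$ with $t_n/\min(d_\Sigma(y_n),r_0)\to0$. Translate, dilate and rotate so that $y_n=0$, $t_n=1$, and Definition \ref{def:flat}(b) holds with $\nu=e_d$ and $\kappa=\kappa_n\to0$. Normalize so that $\sup_{B_1}|w_n|=1$. Let $s_n$ be the transformed function $s$, normalized by $s_n(e_d/4)=1$. By Lemma \ref{lem:pot}(iii), $s_n\le C$ on $B_1$.

By Lemma \ref{lem:pot}(ii), along a subsequence $w_n$ and $s_n$ converge uniformly on $B_{1/2}$. The limits $w_\infty$ and $s_\infty\ge0$ are harmonic for $x_d>0$ and vanish for $x_d\le0$, and $s_\infty(e_d/4)=1$. Harnack's inequality and Hopf's lemma give $\partial_ds_\infty(0)\ge1/C$, where derivatives are taken from above. Put $\gamma=\partial_dw_\infty(0)/\partial_ds_\infty(0)$. Odd reflection and Taylor's theorem give $|w_\infty-\gamma s_\infty|\le C_1|x|^2$ on $B_{1/4}$, with $C_1$ independent of $\lambda$ and of the sequence. If $C_1\lambda^2<\lambda^{7/4}$, this contradicts the choice of $w_n$ for large $n$. The claim follows.

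Applying \eqref{flat} to $w-\gamma s$ and minimizing over $\gamma$, we may replace $\|w\|_{y,t}$ by $e(w;y,t)$. Iteration then gives
\begin{equation}\label{flat2}
e(w;y,t')\le C(t'/t)^{7/4}e(w;y,t),\qquad 0<t'\le t.
\end{equation}
For $x\in\Omega\cap B_{r/4}(\xi)$, let $m=m(x)=\min(d_\Sigma(x),r)$ and $\delta=\delta(x)$, so that $\delta\le m$. We show that
\begin{equation}\label{two}
|Dv(x)|\le Cr^{-1}(m/r)^\alpha(\delta/m)^{3/4}.
\end{equation}
If $\delta\ge c_1m/4$, this follows from \eqref{point}. Otherwise $d_\Sigma(\xi_x)\ge m/2$, and \eqref{flat2} applies with $y=\xi_x$, $t=c_1m/2$ and $t'=2\delta$. Together with \eqref{key}, it gives
\[
e(v;\xi_x,2\delta)\le C(\delta/m)^{7/4}(m/r)^{1+\alpha}.
\]
Now \eqref{De} yields \eqref{two}.

Rescale to $r=1$. Since $p<2/(1-\alpha)<4$, there is $\eta>0$ with $(\frac14+\eta)p<1$ and $(1+\eta-\alpha)p<2$. For $i\ge0$, the part of $\Omega\cap B_{1/4}(\xi)$ on which $2^{-i-1}<m\le2^{-i}$ is covered by $C2^{i(d-2)}$ balls of radius $C2^{-i}$ centered on $\partial\Omega$. This is trivial for $i=0$, and follows from Definition \ref{def:flat}(a) for $i\ge1$. By \eqref{two} and Lemma \ref{lem:pot}(i),
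\[
\int_{\Omega\cap B_{1/4}(\xi)}|\delta^{-1-\eta}Dv|^p\le C\sum_{i\ge0}2^{i(d-2)}\,2^{-id}\,2^{i(1+\eta-\alpha)p}\le C .
\]

\emph{Planar domains.} Rescale to $\xi=0$ and $r=1$, so that $\Omega$ agrees in $B_1$ with $\Omega_\psi=\{x_2>\psi(x_1)\}$. Write $z=x+iy$ and $U_\rho=\{|z|<\rho,\ y>0\}$. Let $\varphi$ be a conformal map of the upper half-plane onto $\Omega_\psi$ that fixes $0$ and $\infty$. By \cite[Theorem 1.1]{Kenig},
\begin{equation}\label{arg}
|\arg\varphi'|\le\arctan M=\mu\pi/2,\qquad\text{where }\mu=1-2\alpha .
\end{equation}
The bi-Lipschitz reflection $(x_1,x_2)\mapsto(x_1,2\psi(x_1)-x_2)$ extends $\varphi$ to a quasiconformal map of the plane. Hence $\varphi$ is quasisymmetric, with constants depending only on $M$ \cite[Chapter 3]{AIM}. Dilate the half-plane so that $\sup_{U_1}|\varphi|=\frac12$. Quasisymmetry and Koebe's theorem then give $|\varphi'(i)|\ge1/C$ and $\Omega\cap B_\vartheta\subset\varphi(U_{1/2})$ for some $\vartheta=\vartheta(M)\in(0,\frac14]$.

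By \eqref{arg}, $(\varphi')^{-1/\mu}$ has nonnegative real part. The Schwarz--Pick lemma gives the first of the bounds
\begin{equation}\label{conf}
|\varphi'(z)|^{-1}\le Cy^{-\mu}\ \ \text{on }U_2,\qquad \int_{-1}^1|\varphi'(x+iy)|^{-1}dx\le C\ \ \text{for }0<y<\tfrac12 .
\end{equation}
For the second, $H=\operatorname{Re}(1/\varphi')$ is positive and harmonic, and $|\varphi'|^{-1}\le CH$ by \eqref{arg}. Moreover $\int_\R H(x+iy)(1+x^2)^{-1}dx\le\pi H(i(1+y))\le C$.

The functions $V=v\circ\varphi$ and $S=s\circ\varphi>0$ are harmonic in $U_1$ and vanish on $(-1,1)$. Multiplying $s$ by a constant does not change $D$, so we may assume $S(i/2)=1$. By odd reflection, Harnack's inequality and Hopf's lemma, $V/y$ and $S/y$ are bounded in $C^1(U_{1/2})$, and $S/y\ge1/C$ there. Consequently, on $U_{1/2}$,
\[
|Dv|\circ\varphi=S\,|\nabla(V/S)|\,|\varphi'|^{-1}\le Cy\,|\varphi'|^{-1}.
\]
Koebe's theorem gives $\delta(\varphi(z))\ge y|\varphi'(z)|/4$ when $\varphi(z)\in B_\vartheta$. Changing variables and using both bounds in \eqref{conf}, we obtain
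\[
\int_{\Omega\cap B_\vartheta}\frac{|Dv|^2}{\delta^{2+2\eta}}\le C\int_{U_{1/2}}|\varphi'|^{-2}(y|\varphi'|)^{-2\eta}\le C\int_0^{1/2}y^{-\mu-4\eta}\,dy\le C
\]
for every $0<\eta<\alpha/2$. This is \eqref{mean} for $p=2$, and H\"older's inequality gives it for $p<2$. For $2<p<2+\alpha$, choose $\eta<\alpha/2$ and $\eta'>0$ with $p(1+\eta')=2+2\eta$. Since $|Dv|\le C$ by \eqref{point}, the last display gives \eqref{mean} with $\eta'$.
\end{proof}

\subsection{Proofs of the main estimates}
Both proofs split the data according to their distance from the point of evaluation. Take $\vartheta$ from Lemma \ref{lem:mean}; for Theorem \ref{thm:first}, take $\vartheta=\frac14$. Put $A=4d/\vartheta$ and $R_k=2^{-k}$, and fix $k_0$ with $4AR_{k_0}\le r_0$.

For $k\ge k_0$, let $\mathcal D_k$ be the set of dyadic cubes of side $R_k$ that meet $\{x\in\Omega:\delta(x)\le R_k\}$. For $Q\in\mathcal D_k$, choose $\xi_Q\in\partial\Omega$ with $Q\subset B_{2dR_k}(\xi_Q)$, and let $B_Q=B_{AR_k}(\xi_Q)$. For fixed $k$ these balls have bounded overlap. If $k>k_0$, the parent $\widehat Q$ lies in $\mathcal D_{k-1}$, and $B_Q\subset B_{\widehat Q}$.

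Let $u_Q$ be the solution with datum $f1_{B_Q}$, respectively $F1_{B_Q}$, and put
\[
a_Q=R_k^{-d}\|u_Q\|_{L^1(B_Q)},\qquad v_Q=u_{\widehat Q}-u_Q .
\]
For $Q\in\mathcal D_{k_0}$ we use the conventions $u_{\widehat Q}=u$ and $a_{\widehat Q}=\|u\|_{L^1(\Omega)}$. The function $v_Q$ is harmonic in $\Omega\cap B_Q$, and $|v_Q|$ is subharmonic in $B_Q$. Thus, with $r=AR_k/2$,
\begin{equation}\label{vQ}
v_Q\in\Hc(\xi_Q,r),\qquad \|v_Q\|_{\xi_Q,r}\le C(a_Q+a_{\widehat Q}),\qquad Q\subset B_{\vartheta r}(\xi_Q).
\end{equation}

For $j\ge k_0$, let $\Omega_j=\{x\in\Omega:R_{j+1}<\delta(x)\le R_j\}$. If $x\in\Omega_j$ and $Q_k\in\mathcal D_k$ is the cube containing $x$, then telescoping gives
\begin{equation}\label{tele}
Du(x)=Du_{Q_j}(x)+\sum_{k=k_0}^jDv_{Q_k}(x).
\end{equation}
For $Q\in\mathcal D_j$ meeting $\Omega_j$, let $\widetilde Q$ be the $R_j/4$-neighborhood of $Q\cap\Omega_j$. Then $\widetilde Q\subset B_Q\cap\Omega$, $|\widetilde Q|\ge R_j^d/C$, and $\delta$ is comparable to $R_j$ on $\widetilde Q$. The sets $\widetilde Q$, over all $j$, have bounded overlap. At a fixed positive distance from $\partial\Omega$, all the asserted bounds are interior estimates, so we only consider points near the boundary.

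We also need one local observation. Let $\delta_0=\delta(x_0)<r_0/2$ and $B=B_{\delta_0/4}(x_0)$. Let $\gamma$ be the mean of $\Phi$ over $2B$, and put $w=u-\gamma s$. On $2B$ the function $s$ is harmonic and comparable to a constant. Hence, by the Poincar\'e inequality,
\begin{equation}\label{whit}
Dw=Du,\quad \Delta w=\Delta u\ \text{ in }2B,\qquad \|w\|_{L^p(2B)}\le C\delta_0\|Du\|_{L^p(2B)},\quad 1\le p\le\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:first}]
(i) For $p=2$, use the energy estimate and Hardy's inequality. Let $p>2$, and let $\mathcal M$ be the square root of the Hardy--Littlewood maximal function of $|F|^2$. Then $\|\mathcal M\|_{L^p}\le C\|F\|_{L^p}$. For $Q\in\mathcal D_k$, Hardy's inequality gives $\|u_Q\|_{L^2(B_Q)}\le CR_k\|F\|_{L^2(B_Q)}$. Hence $a_Q\le CR_k\inf_{B_Q}\mathcal M$, and likewise $\|u\|_{L^1(\Omega)}\le C\inf_\Omega\mathcal M$. By \eqref{point} and \eqref{vQ},
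\[
|Dv_{Q_k}(x)|\le C2^{-(j-k)\alpha}\mathcal M(x),\qquad x\in\Omega_j .
\]
So the sum in \eqref{tele} is bounded by $C\mathcal M(x)$. For $Q\in\mathcal D_j$, the interior $W^{1,p}$ estimate gives
\[
\|Du_Q\|_{L^p(Q\cap\Omega_j)}\le C\big(\|F\|_{L^p(\widetilde Q)}+R_j^{d/p-1}a_Q\big)\le C\|\mathcal M\|_{L^p(\widetilde Q)} .
\]
Summing the $p$th powers over $Q$ and $j$ proves (i).

(ii) Let $\|f\|_{L^\infty}=1$. Hardy's inequality gives $\|\nabla u_Q\|_{L^2}\le C\|\delta f\|_{L^2(B_Q)}$, and then $a_Q\le CR_k^2$. For $x\in\Omega_j$, the interior gradient estimate, \eqref{point} and \eqref{tele} yield
\[
|Du(x)|\le CR_j+C\sum_{k=k_0}^jR_k(R_j/R_k)^\alpha\le C\delta(x)^\alpha .
\]
Thus $|w|\le C\delta_0^{1+\alpha}$ on $2B$ in \eqref{whit}. The interior $C^{1,\alpha}$ estimate and Lemma \ref{lem:pot}(iii) then give $[Du]_{C^\alpha(B)}\le C$. This proves $|Du(x)-Du(y)|\le C|x-y|^\alpha$ when $4|x-y|<\max(\delta(x),\delta(y))$. For all other pairs, the same inequality follows from $|Du|\le C\delta^\alpha$.
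\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Since $\G$ is bounded on $L^p(\Omega)$, it suffices by density to take $f\in L^\infty(\Omega)$. For $Q\in\mathcal D_k$, let $g=\G1_{B_Q}$. Hardy's inequality gives $\|g\|_{L^2(4B_Q)}\le CR_k^{2+d/2}$. By Lemma \ref{lem:pot}(ii), $g\le CR_k^2(\delta/R_k)^{\alpha_0}$ on $B_Q$. Since $\G$ is symmetric and preserves positivity,
\begin{equation}\label{aQ}
a_Q\le R_k^{-d}\int_{B_Q}|f|\,g\le CR_k^{2-d/p}\|(\delta/R_k)^{\alpha_0}f\|_{L^p(B_Q)} .
\end{equation}
Define
\[
\beta_{k_0-1}=\|f\|_{L^p(\Omega)},\qquad \beta_k=\|(\delta/R_k)^{\alpha_0}f\|_{L^p(\{\delta<AR_k\})},\quad k\ge k_0 .
\]
Summing a geometric series under the integral gives $\sum_k\beta_k^p\le C\|f\|^p_{L^p(\Omega)}$.

For $Q\in\mathcal D_k$ and $j\ge k$, Lemma \ref{lem:mean} and \eqref{vQ} give
\[
\|\delta^{-1}Dv_Q\|_{L^p(Q\cap\Omega_j)}\le C2^{-(j-k)\eta}R_k^{d/p-2}(a_Q+a_{\widehat Q}).
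\]
For $Q\in\mathcal D_j$, the interior $W^{2,p}$ estimate gives
\[
\|\delta^{-1}Du_Q\|_{L^p(Q\cap\Omega_j)}\le C\big(\|f\|_{L^p(\widetilde Q)}+R_j^{d/p-2}a_Q\big).
\]
Take the $\ell^p$ norm of each bound over the cubes of one generation. By \eqref{aQ}, bounded overlap and \eqref{tele},
\[
\|\delta^{-1}Du\|_{L^p(\Omega_j)}\le C\sum_{k=k_0-1}^j2^{-(j-k)\eta}\beta_k .
\]
Young's inequality for sequences now bounds the first term in \eqref{second}.

Next, \eqref{whit}, Lemma \ref{lem:pot}(iii) and the interior $W^{2,p}$ estimate give
\[
\|\nabla Du\|_{L^p(B)}\le C\sum_{i=0}^2\delta_0^{i-2}\|\nabla^iw\|_{L^p(B)}\le C\big(\|f\|_{L^p(2B)}+\|\delta^{-1}Du\|_{L^p(2B)}\big).
\]
Summing over a Whitney covering bounds the second term. The third follows from $s\nabla^2\Phi=\nabla Du-Du\otimes\nabla s/s$. By Lemma \ref{lem:pot}(i), $Du\in W^{1,p}_0(\Omega)^d$.

If $d=2$ or $\Omega$ is piecewise flat, then $p_*>2$. The case $p=2$ gives one implication and the upper bound in \eqref{equiv}. Conversely, let $v$ and $Dv$ lie in $H^1_0$. Then
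\[
\Delta v=\nabla\cdot Dv+\frac{\nabla s}{s}\cdot Dv-\frac\zeta s\,v .
\]
Here $\zeta/s$ is bounded and $|\nabla s|/s\le C/\delta$. Hardy's inequality for $Dv$ gives $\|\Delta v\|_{L^2}\le C\|v\|_X$.
\end{proof}

\section{Singularity enriched PINN and error analysis}\label{sec:error}

In this section $d=2$ or $\Omega$ is piecewise flat, $f\in L^2(\Omega)$, and $u=\G f$. We approximate $u$ by $s\Psi$, where $\Psi$ is a DNN. The boundary condition then holds exactly. The residual loss and the energy loss are
\begin{align*}
\mathcal L(\Psi)&=\|\Delta(s\Psi)+f\|_{L^2(\Omega)}^2=\int_\Omega\big(s\Delta\Psi+2\nabla s\cdot\nabla\Psi-\zeta\Psi+f\big)^2,\\
\mathcal E(\Psi)&=\int_\Omega\Big(\tfrac12|\nabla(s\Psi)|^2-fs\Psi\Big).
\end{align*}
Let $\widehat{\mathcal L}_n$ and $\widehat{\mathcal E}_n$ be their Monte Carlo versions, based on the first $n$ points of an i.i.d.\ uniform sequence in $\Omega$. We first approximate $\Phi$ by smooth functions, with the partition of unity method \cite{MB}.

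\begin{lemma}\label{lem:approx}
Let $b'=b+d/2$. For all sufficiently small $h>0$ there is $\Phi_h\in C_c^\infty(\R^d)$ such that $\|\Phi_h\|_{W^{k,\infty}(\R^d)}\le C_kh^{-k-b'}\|f\|_{L^2(\Omega)}$ for every $k$, and
\[
\|u-s\Phi_h\|_{H^1(\Omega)}\le Ch\|f\|_{L^2(\Omega)},\qquad \lim_{h\to0}\|\Delta(u-s\Phi_h)\|_{L^2(\Omega)}=0 .
\]
\end{lemma}

\begin{proof}
Let $\chi_z=\chi((\cdot-z)/h)$, $z\in h\mathbb Z^d$, be a smooth partition of unity with $\operatorname{supp}\chi_z\subset\omega_z:=B_{dh}(z)$. For each $z$ with $\omega_z\cap\Omega\ne\emptyset$ we choose a polynomial $P_z$ below. Put $\Phi_h=\sum_z\chi_zP_z$, $e_z=u-sP_z$, and
\[
E_z=h^{-2}\|e_z\|_{L^2(\Omega\cap\omega_z)}+h^{-1}\|\nabla e_z\|_{L^2(\Omega\cap\omega_z)}+\|\Delta e_z\|_{L^2(\Omega\cap\omega_z)} .
\]
Since $u-s\Phi_h=\sum_z\chi_ze_z$, the product rule and bounded overlap give
\begin{equation}\label{pu}
h^{-2}\|u-s\Phi_h\|^2_{H^1(\Omega)}+\|\Delta(u-s\Phi_h)\|^2_{L^2(\Omega)}\le C\sum_zE_z^2 .
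\end{equation}

First let $\dist(z,\partial\Omega)\ge2dh$. Choose $P_z$ quadratic, such that all derivatives of $\Phi-P_z$ of order at most two have mean zero on $\omega_z$. On this ball $s$ is comparable to $s(z)$, and $|\nabla^is|\le Cs/h^i$ for $i=1,2$. By the Poincar\'e inequality,
\[
E_z\le Cs(z)\inf_{T\in\R^{d\times d}}\|\nabla^2\Phi-T\|_{L^2(\omega_z)} .
\]
The seminorm $g\mapsto(\sum_zs(z)^2\inf_T\|g-T\|^2_{L^2(\omega_z)})^{1/2}$, with the sum over these nodes, is at most $C\|sg\|_{L^2(\Omega)}$. It tends to zero with $h$ for $g\in C_c(\Omega)$, and hence by density whenever $sg\in L^2(\Omega)$. By \eqref{second}, the contribution of these nodes to \eqref{pu} is at most $C\|f\|_{L^2}^2$ and tends to zero.

For any other node, put $t=6dh$ and choose $\xi\in\partial\Omega$ with $\omega_z\subset B_{t/2}(\xi)$. Work in the coordinates at $\xi$, and let $\ell=2(1+M)t$ and $B'=B_t(\ell e_d)$. Then $\delta\ge t$ on $B'$. Let $P_z$ be the mean of $\Phi$ over $B'$. For $x\in\Omega\cap B_t$ and $0<\tau\le\ell$ we have $\delta(x+\tau e_d)\ge\tau/(1+M)$. So $s(x)\le Cs(x+\tau e_d)$ by Lemma \ref{lem:pot}(iii), and for a.e.\ such $x$,
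\[
|e_z(x)|\le C\int_0^\ell|Du(x+\tau e_d)|\,d\tau+Cs(x+\ell e_d)\,|\Phi(x+\ell e_d)-P_z| .
\]
Minkowski's inequality and the Poincar\'e inequality on $B'$ give
\[
\|e_z\|_{L^2(B_t)}\le Ch\|Du\|_{L^2(B_{Ch})}\le Ch^2\|\delta^{-1}Du\|_{L^2(B_{Ch})} .
\]
Also $e_z\in H_0^1(\Omega)$ and $-\Delta e_z=f$ in $\Omega\cap B_t$. Caccioppoli's inequality therefore yields
\[
E_z\le C\big(\|f\|_{L^2(B_{Ch})}+\|\delta^{-1}Du\|_{L^2(B_{Ch})}\big).
\]
These nodes thus contribute at most $C\int_{\{\delta<Ch\}}(f^2+\delta^{-2}|Du|^2)$ to \eqref{pu}. By \eqref{second}, this is at most $C\|f\|^2_{L^2}$ and tends to zero.

Finally, $s\ge h^b/C$ on $\omega_z$ in the first case and on $B'$ in the second. In both cases it follows that $\|P_z\|_{L^\infty(\omega_z)}\le Ch^{-b'}\|f\|_{L^2}$. Inverse estimates for polynomials give the bound on $\Phi_h$.
\end{proof}

\begin{theorem}\label{thm:nn}
For every $\epsilon>0$ there are $L,q,C$ such that the following holds, with $\mathcal W_N=\mathcal N(L,N,N^q)$, whenever $\|f\|_{L^2(\Omega)}\le1$.
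\begin{itemize}
\item[\rm(i)] For all $\Psi\in C^2(\overline\Omega)$, $C^{-1}\mathcal L(\Psi)\le\|u-s\Psi\|_X^2\le C\mathcal L(\Psi)$. If $\widehat\Psi_{N,n}$ minimizes $\widehat{\mathcal L}_n$ over $\mathcal W_N$, then almost surely
\[
\lim_{N\to\infty}\limsup_{n\to\infty}\|u-s\widehat\Psi_{N,n}\|_X=0 .
\]
\item[\rm(ii)] If $\widehat\Psi_{N,n}$ minimizes $\widehat{\mathcal E}_n$ over $\mathcal W_N$, then almost surely
\[
\limsup_{n\to\infty}\|u-s\widehat\Psi_{N,n}\|_{H^1(\Omega)}\le CN^{-1/d+\epsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $s\in H^1_0\cap L^\infty$ and $\Delta s=-\zeta$, we have $s\Psi\in H^1_0(\Omega)$ and
\begin{equation}\label{mult}
\|s\Psi\|_{H^1(\Omega)}+\|\Delta(s\Psi)\|_{L^2(\Omega)}\le C\|\Psi\|_{W^{2,\infty}(\Omega)} .
\end{equation}
The equivalence in (i) is therefore \eqref{equiv}.

Choose $k\ge4$ so large that $\sigma:=(k-3)/(d(k+b'+1))\ge1/d-\epsilon$. Apply Lemma \ref{lem:tanh} on a cube containing $\overline\Omega$ to $\Phi_h/(C_kh^{-k-b'})$, with $\varepsilon=h^{k+b'+1}$, and rescale the output layer. This gives a network $\Phi_\theta$ with $\|\Phi_h-\Phi_\theta\|_{W^{2,\infty}(\Omega)}\le Ch$. It has at most $Ch^{-1/\sigma}$ nonzero parameters, each bounded by a fixed power of $1/h$. Take $h=C'N^{-\sigma}$ with $C'$ and $q$ large. For large $N$ we then have $\Phi_\theta\in\mathcal W_N$, and Lemma \ref{lem:approx} and \eqref{mult} give
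\begin{equation}\label{best}
\min_{\Psi\in\mathcal W_N}\|u-s\Psi\|_{H^1(\Omega)}\le CN^{-\sigma},\qquad \lim_{N\to\infty}\min_{\Psi\in\mathcal W_N}\mathcal L(\Psi)=0 .
\end{equation}
For bounded $N$, the first estimate follows by taking $\Psi=0$.

Fix $N$. The integrands of both losses are continuous in the parameters, which range over a compact set. They are dominated by $C_N(1+|\nabla s|^2+f^2)\in L^1(\Omega)$. By the uniform strong law of large numbers, $\widehat{\mathcal L}_n\to\mathcal L$ and $\widehat{\mathcal E}_n\to\mathcal E$ uniformly on $\mathcal W_N$, almost surely. So the population loss of an empirical minimizer tends to its minimum over $\mathcal W_N$. Both limits now follow from \eqref{best}, the equivalence in (i), and the identity $2\mathcal E(\Psi)=\|\nabla(u-s\Psi)\|_{L^2}^2-\|\nabla u\|_{L^2}^2$.
\end{proof}

\begin{remark}
The $H^1$ bound in Lemma \ref{lem:approx} uses only first derivatives of $\chi$, so it also holds for multilinear hat functions. Hence $s$ times the continuous $\mathbb Q_2$ elements on a uniform unfitted grid gives the Galerkin error $O(h)\|f\|_{L^2}$ with $O(h^{-d})$ unknowns. By Weyl's law, no linear space of that dimension attains a better order uniformly for $\|f\|_{L^2}\le1$.
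\end{remark}

\begin{remark}
A smooth factor cannot replace $s$. On a polygon, $\|\nabla^2v\|_{L^2}=\|\Delta v\|_{L^2}$ for $v\in H^2\cap H^1_0$ \cite{Grisvard}. So if $u\notin H^2(\Omega)$, the residual is bounded away from zero on every ansatz class contained in $H^2\cap H^1_0$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example shows that the exponents are close to sharp.

\begin{example}
Let $\Omega$ be a polygon with an angle $\omega\in(\pi,2\pi)$ at the origin and all other angles in $[2\pi-\omega,\omega]$. We may take $\alpha=1-\omega/(2\pi)$. Put $\lambda=\pi/\omega$. Near the origin, $s=\operatorname{Im}g(z^\lambda)$, where $g$ is holomorphic, real on the real axis, and $g'(0)>0$. Let $u$ be $\operatorname{Im}(g(z^\lambda)^2)$ times a smooth cut-off function. Then $\Delta u$ is bounded, and near the origin $|Du|=2s|\nabla s|$, which is comparable to $|z|^{2\lambda-2}\delta$. Thus $Du$ has no H\"older exponent above $2\lambda-1=\alpha/(1-\alpha)$, and \eqref{second} requires
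\[
p<\frac1{1-\lambda}=\frac{2(1-\alpha)}{1-2\alpha}.
\]
These limits agree with $\alpha$ and $p_*$ to first order as $\omega\to2\pi$. In particular, no $p>2$ works for all polygons, and for a crack \eqref{second} fails at $p=2$. On the L-shaped domain, Theorem \ref{thm:second} covers $p<8/3$, whereas in general $u\in W^{2,p}$ only for $p<3/2$.
\end{example}

In this example, $\int\delta^{-2}|Du|^2$ is locally comparable to $\int|\nabla s|^4$. This is the endpoint integral in Brennan's problem on conformal maps \cite{Brennan}. The positive real part argument behind \eqref{conf} is a classical tool for that problem.

\begin{example}
Consider a re-entrant edge of a prism, with exponent $\lambda=\pi/\omega$ and cylindrical coordinates $(r,\phi,z)$. Away from the ends of the edge, $s/\delta$ is comparable to $r^{\lambda-1}$. For the mode $\Phi=e^{-kr}\sin kz$ with $k$ large, the local contribution to $\|\delta^{-1}s\nabla\Phi\|_{L^2}^2$ is comparable to $k^{2-2\lambda}$. This is the weight in the classical $H^{1-\lambda}$ bound for the edge flux intensity function used in \cite[Section 3.2]{HJZ}. Theorem \ref{thm:second} needs no separation of variables, and applies equally to the Fichera corner.
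\end{example}

\begin{example}
On a $C^1$ domain, $M$ can be taken arbitrarily small, so \eqref{second} holds for all $1<p<4$. This includes the domain of Jerison and Kenig \cite{JK95} on which $\nabla^2u\notin L^1$.
\end{example}

Last, if the torsion function is used as the singular function, the boundedness of $Du$ needs no assumption on the boundary.

\begin{proposition}
Let $\Omega\subset\R^d$ be any bounded open set, and let $u,\tau\in H^1_0(\Omega)$ solve $-\Delta u=f\in L^\infty(\Omega)$ and $-\Delta\tau=1$. Then, with $C_d$ depending only on $d$,
\[
\Big|\nabla u-\frac u\tau\nabla\tau\Big|\le C_d\operatorname{diam}(\Omega)\,\|f\|_{L^\infty(\Omega)}\quad\text{in }\Omega .
\]
\end{proposition}

\begin{proof}
Exhaust $\Omega$ by smooth open sets. The corresponding solutions converge in $C^1_{\rm loc}(\Omega)$, so we may assume that $\Omega$ is smooth. Scale so that $\operatorname{diam}\Omega=1$ and $\|f\|_{L^\infty}=\frac12$, and let the point in question be $0$. By the maximum principle, $|u|\le\tau/2$ and $\tau\le1$. Hence $w=u-(u(0)/\tau(0))\tau$ satisfies $|w|\le1$, $|\Delta w|\le1$ and $w(0)=0$. Its parts $w^\pm$, extended by zero, satisfy $\Delta w^\pm\ge-1$ in $\R^d$. By Lemma \ref{lem:cjk}, $\rho^{-4}I_+(\rho)I_-(\rho)\le C_d$. Since $w$ is $C^1$ near $0$, the left side tends to a positive dimensional multiple of $|\nabla w(0)|^4$ as $\rho\to0$.
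\end{proof}

\section{Conclusions}\label{sec:concl}
For the Dirichlet Laplacian, one function carries the leading singularities of all solutions. Dividing by it restores the first order estimates on every Lipschitz domain. It restores the second order $L^2$ estimate on planar and on piecewise flat Lipschitz domains. On these domains SEPINN therefore needs no singular exponents, cut-off functions or boundary penalties.

Several questions remain. First, we do not know whether \eqref{second} holds with $p=2$ on every Lipschitz domain when $d\ge3$; there we have proved it only for $p<1/(1-\alpha)$. Second, Lemma \ref{lem:key} uses extension by zero, so Neumann and mixed conditions are not covered. Third, $s$ must be computed once for each domain, and we have assumed it to be exact. We have not analyzed this error, the number of sampling points needed, or the training of the network.

\appendix
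\section{Technical preliminaries}

The first lemma collects standard facts on Lipschitz domains. For (i) see \cite[Section 1.4]{Grisvard}, and for (ii) see \cite[Section 8.10]{GT}. Part (iii) combines the Carleson estimate, Harnack chains and interior estimates. Part (iv) is the boundary Harnack principle, applied to a positive harmonic majorant of $|v|$. For both, see \cite{JK82} or \cite[Chapter 11]{CS}.

\begin{lemma}\label{lem:pot}
There are $r_0\in(0,\min(r_*,1))$, $c_0\in(0,\frac12)$, $\alpha_0\in(0,1)$ and $b>0$ such that the following holds for $\xi\in\partial\Omega$ and $0<r\le r_0$.
\begin{itemize}
\item[\rm(i)] For $1<p<\infty$, a function $v\in W^{1,p}(\Omega)$ lies in $W_0^{1,p}(\Omega)$ if and only if $v/\delta\in L^p(\Omega)$, and then $\|v/\delta\|_{L^p}\le C\|\nabla v\|_{L^p}$ (Hardy's inequality). Also $\int_{\Omega\cap B_t(\xi)}\delta^{-\sigma}\le C_\sigma t^{d-\sigma}$ for $t>0$ and $\sigma<1$.
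\item[\rm(ii)] If $v\in H^1(B_r(\xi))$ vanishes outside $\Omega$ and $\Delta v$ is bounded in $\Omega\cap B_r(\xi)$, then
\[
r^{\alpha_0}[v]_{C^{\alpha_0}(B_{r/2}(\xi))}\le C\big(r^{-d/2}\|v\|_{L^2(B_r(\xi))}+r^2\|\Delta v\|_{L^\infty(\Omega\cap B_r(\xi))}\big).
\]
\item[\rm(iii)] If $x,y\in\Omega$ and $|x-y|\le\Lambda\delta(y)$, then $s(x)\le C_\Lambda s(y)$. Moreover $s\ge\delta^b/C$ and $|\nabla^is|\le Cs/\delta^i$ in $\Omega$, for $i=1,2$.
\item[\rm(iv)] If $v\in\Hc(\xi,r)$, then $|v|\le C\,s\,\|v\|_{\xi,r}/\|s\|_{\xi,r}$ in $B_{c_0r}(\xi)$.
\end{itemize}
\end{lemma}

The next lemma is the differential inequality behind the monotonicity formula; see \cite[Lemma 5.1 and its proof]{ACF} or \cite[Chapter 12]{CS}.

\begin{lemma}\label{lem:acf}
Let $w\ge0$ be bounded, continuous and subharmonic in $B_r$, with $w(0)=0$. Let $I(\rho)=\int_{B_\rho}|\nabla w|^2|x|^{2-d}dx$, and let $m(\rho)$ be the fraction of $\partial B_\rho$ on which $w>0$. Then $I$ is locally absolutely continuous, $I(r/2)\le C_d\sup_{B_r}w^2$, and
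\[
\rho I'(\rho)\ge4(1-m(\rho))\,I(\rho)\quad\text{for a.e. }\rho\in(0,r).
\]
\end{lemma}

In the cited proofs the inequality appears as $\rho I'\ge2\nu I$. Here $\nu\ge0$, and $\nu(\nu+d-2)$ is the first Dirichlet eigenvalue of $\{y\in S^{d-1}:w(\rho y)>0\}$. Friedland and Hayman \cite{FH} proved that $\nu\ge2(1-m)$ for $m\ge\frac14$, and $\nu\ge\frac32+\frac12\log\frac1{4m}$ for $m\le\frac14$. The second bound is also at least $2(1-m)$, because $\log\frac1{4m}\ge1-4m$.

The last lemma is the estimate of Caffarelli, Jerison and Kenig \cite[Theorem 1.3 and the remarks following it]{CJK}.

\begin{lemma}\label{lem:cjk}
Let $w^\pm\ge0$ be continuous in $B_1$, with $w^+w^-=0$ and $\Delta w^\pm\ge-1$, and define $I_\pm$ as in Lemma \ref{lem:acf}. Then, for $0<\rho\le\frac12$,
\[
\rho^{-4}I_+(\rho)I_-(\rho)\le C_d\big(1+\|w^+\|_{L^2(B_1)}^2+\|w^-\|_{L^2(B_1)}^2\big)^2 .
\]
\end{lemma}

\end{document}
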